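# Unconstrained Minimization by Interpolation: The Optimal Rate with Derivatives up to Order Three or More

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that one evaluation of $f:R^n\to R$ returns its derivatives of orders $0,\dots,s-1$ at one point. Moving to a stationary point of the Taylor polynomial gives local convergence with rate $s-1$. In one variable, interpolation at earlier points raises the rate to $s$ or more.

We determine the best rate for every $n\ge2$ and $s\ge4$, for functions of class $C^{2s}$ with a nonsingular Hessian at the solution. It is the positive root of $t^{n+1}=(s-1)t^n+s$. It is attained by interpolation at $n+1$ points with a small prescribed displacement of each iterate, for any interpolating functions uniformly bounded in $C^{2s}$. No deterministic method, whatever its memory, can guarantee a higher rate on this class.

For infinitely differentiable functions, we show that the best possible gain over $s-1$ is less than twice as large.

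**KEY WORDS:** Unconstrained minimization, Hermite interpolation, Convergence rates, Optimal algorithms.

## 1. Introduction

Local methods for minimizing $f:R^n\to R$ usually replace $f$ by a model and move to a stationary point of the model. If the derivatives of orders $0,\dots,s-1$ are available, the Taylor model gives the rate $s-1$. Newton's method is the case $s=3$. For regularized methods of higher order see [1,6].

Barzilai [2] studied models that match these derivatives at the last $m+1$ iterates. His theorem gives a rate at least equal to the positive root of
$$t^{m+1}=(s-1)t^m+s(t^{m-1}+\dots+1),$$
independently of $n$ and of the interpolating function, provided certain coefficients remain bounded. These coefficients involve the derivatives of a curve through the iterates and the solution. Such a curve must bend more and more sharply unless the errors line up, so for $n\ge2$ the proviso is substantial.

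In several variables the usefulness of memory is known to depend on the position of the points [8,15]. When the points are well placed, the secant method has the rate given by $t^{n+1}=t^n+1$ [10].

Earlier data have been used to enrich higher-order models by Schnabel and Chow [11], Welzel and Hauser [14], and Cartis, Jerad and Welzel [4]. Cassel [5] obtains the one-dimensional interpolation rates with rational functions and leaves their multivariate extension open. Lower bounds for higher-order methods, such as [9], allow the dimension to grow with the number of steps.

We fix $n\ge2$ and $s\ge4$, and let $p$ be the positive root of

$$t^{n+1}=(s-1)t^n+s. \tag{1}$$

We show that $p$ is exactly the optimal local rate per evaluation among deterministic methods, for $C^{2s}$ functions with a nonsingular Hessian at the solution. Theorem 1 attains this rate with no hypothesis on the iterates beyond a good starting point. Theorem 2 shows that no higher rate can be guaranteed. Theorem 3 limits the benefit of further smoothness.

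There are two difficulties. First, a secant estimate of the missing derivative of order $s$ has an error proportional to the distance to the oldest point. We need the $s$-th power of that distance. Second, an arbitrary method may gain at individual steps by placing its points in nearly degenerate positions. We control these gains by following a determinant through $n$ consecutive steps.

## 2. Minimization by Interpolation

Put $\sigma=s-1$. Then $p-\sigma=sp^{-n}$ and $3\le\sigma<p<s$. A function *vanishes to order $k$* at a point if its derivatives of orders less than $k$ vanish there. Rates are the Q- and R-orders of [10, Chapter 9], and $|\cdot|$ is the Euclidean norm.

Let $f$ be of class $C^{2s}$ near $x^*$, with $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ nonsingular. Let $v_0,v_1,\dots$ run cyclically through the $n$ coordinate vectors. Given an approximation $\bar x\ne x^*$, set
$$\delta_0=|\nabla f(\bar x)|^{1/(2p^n)},\qquad \delta_{i+1}=\delta_i^{\,p}\log(1/\delta_i),$$
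and $x_i=\bar x+\delta_iv_i$ for $0\le i\le n$. For $i\ge n$, choose $T_i$ with

$$T_i^{(k)}(x_{i-j})=f^{(k)}(x_{i-j}),\qquad 0\le j\le n,\quad 0\le k<s. \tag{2}$$

Let $\hat x_{i+1}$ be the stationary point of $T_i$ nearest to $x_i$, and put

$$x_{i+1}=\hat x_{i+1}+\delta_{i+1}v_{i+1}. \tag{3}$$

We assume that the $T_i$ are bounded in $C^{2s}$ on a fixed ball about $x^*$, uniformly in $i$ and $\bar x$. An explicit choice with this property appears below.

We show by induction that, for $\bar x$ close to $x^*$,

$$|x_i-x^*-\delta_iv_i|\le\delta_i/(10n). \tag{4}$$

This holds for $i\le n$, since $|\bar x-x^*|=O(\delta_n^2)$. Suppose it holds up to some $i\ge n$. Introduce coordinates $y$ by
$$x=x_i+\sum_{j=1}^ny_j\,\frac{x_{i-j}-x_i}{r_j},\qquad r_j=\delta_{i-j}.$$
By (4), this change of coordinates and its inverse are uniformly bounded. The nodes become the origin and the points at distance $r_j$ along the $j$-th axis. Put $\epsilon=r_n$. Since $\delta_{j+1}\le\delta_j^2$, we have

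$$r_j\le\epsilon^{\,n+1-j},\qquad r_j\le\delta_0\,r_{j+1}. \tag{5}$$

*Bounded interpolants.* Let $g$ have $C^{2s}$ norm $O(1)$, and let $S$ be its Taylor polynomial of degree $2s-1$ at the origin. Let $Q_j$ be the Taylor polynomial of degree $s-1$ of $(g-S)/y_j^s$ at the $j$-th node. Its derivatives of order $l<s$ at that node are $O(r_j^{s-l})$. Hence

$$Ig=S+\sum_{j=1}^ny_j^sQ_j \tag{6}$$

has bounded coefficients, and $g-Ig$ vanishes to order $s$ at every node. Since $Q_j(0)=O(r_j^s)$, the coefficients of degree $s$ in $Ig$ and in $S$ differ by $O(\epsilon^s)$.

Taking $g=f$ gives the promised choice of $T_i$. Among polynomials of degree at most $2s-1$ satisfying (2), take the one whose coefficients in powers of $x-x_i$ have least Euclidean norm.

*The interpolation error.* For a nonzero polynomial $G=\sum c_\beta y^\beta$, call $\beta$ *dominant at scale $r$* if $|c_\beta|r^{|\beta|}$ is within a bounded factor of the largest such term.

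Let $G$ depend on the last $\nu$ variables, with degree at most $2s-1$ and bounded coefficients. Suppose that it vanishes to order $k$ at the origin and at the $\nu$ corresponding nodes. Let $r\le\epsilon^\nu$ be the smallest of their radii. We claim that if $\beta$ is dominant at some scale $r_0\le\delta_0r$, then

$$c_\beta=O\big(\epsilon^{\,k-(\nu-1)\kappa}\big),\qquad \kappa=|\beta|-k. \tag{7}$$

This is trivial for $k\le0$. For $k>0$ we use induction on $\nu$.

At scale $r$, the terms of degree less than $|\beta|$ are $O(\delta_0)$ times the term of $\beta$. A largest term therefore has an index $\alpha=(\alpha_1,\alpha')$ with $|\alpha|\ge|\beta|$. Put $l=k-|\alpha'|$.

If $l>0$, the polynomial $\sum_jc_{(j,\alpha')}r^{j+|\alpha'|}Y^j$ vanishes to order $l$ at $Y=1$. A combination of $l$ consecutive powers of $Y$ is determined by its derivatives of orders less than $l$ at 1. Thus the coefficients with $|\beta|\le j+|\alpha'|<|\beta|+l$ are bounded by a constant times the largest of the others. Those of lower degree are negligible. We may therefore change $\alpha_1$ so that $\alpha$ is still dominant and $|\alpha|\ge|\beta|+l$.

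In all cases we have an $\alpha$ dominant at scale $r$, with $b=|\alpha|-|\beta|\ge\max(0,l)$. Consequently
$$c_\beta=O(\epsilon^{\nu b}|c_\alpha|),\qquad \alpha_1=\kappa+b+l\le\kappa+2b.$$
If $\nu=1$, then $b\ge l=k$, and (7) follows.

If $\nu>1$, take the coefficient in $G$ of the $\alpha_1$-th power of its first variable. This polynomial vanishes to order $k-\alpha_1$ at the origin and the remaining nodes, and $\alpha'$ is dominant for it at scale $r$. By induction, $c_\beta$ is bounded by a constant times $\epsilon$ to the power
$$\nu b+k-\alpha_1-(\nu-2)(\kappa+b)\ \ge\ k-(\nu-1)\kappa .$$
This proves (7).

Apply (7) to $G=I(f-T_i)$, with $\nu=n$ and $k=s$. The largest coefficient of degree $s$, if nonzero, is dominant at all sufficiently small scales. We obtain

**Lemma 1.** If (4) holds up to $i$ and $\delta_0$ is small enough, then $f^{(s)}(x_i)-T_i^{(s)}(x_i)=O(\delta_{i-n}^{\,s})$. □

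Expand $\nabla(f-T_i)$ about $x_i$. Since $\delta_{i-n}^s\le\delta_i^{\,sp^{-n}}=\delta_i^{\,p-\sigma}$, Lemma 1 gives
$$\nabla T_i(x^*)=O(\delta_i^{\sigma}\delta_{i-n}^s+\delta_i^s)=O(\delta_i^p).$$
Also $\nabla^2T_i(x^*)=\nabla^2f(x^*)+O(\delta_i)$, and the third derivatives of $T_i$ are bounded. By the inverse function theorem, $T_i$ has exactly one stationary point in a fixed small ball about $x^*$, and $|\hat x_{i+1}-x^*|=O(\delta_i^p)$. The logarithm in the definition of $\delta_{i+1}$ now yields (4) for $i+1$.

Finally, $p^{-i}\log(1/\delta_i)$ has a positive limit. We have proved

**Theorem 1.** Let $n\ge2$ and $s\ge4$. Let $f$ be $C^{2s}$ near a stationary point $x^*$ with nonsingular Hessian. Let the $T_i$ be the least-norm polynomials above, or any solutions of (2) uniformly bounded in $C^{2s}$ on a fixed ball about $x^*$. For every $\bar x\neq x^*$ close enough to $x^*$, the algorithm (2)–(3) is well defined and converges to $x^*$ with Q- and R-rate $p$.

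The required closeness depends only on $n$, $s$, the ball, the $C^{2s}$ bounds and $|\nabla^2f(x^*)^{-1}|$.

## 3. Limits on the Rate of Convergence

A *deterministic method* chooses each evaluation point $x_t$, $t\ge1$, as an arbitrary function of the data returned at $x_1,\dots,x_{t-1}$. Fix such a method.

Put $f_t=\frac12|x|^2$ for $t\le0$. For $t\ge1$, let $x_t$ be the point chosen from the data of $f_{t-1}$. We then choose a smooth $g_t$ vanishing to order $s$ at $x_1,\dots,x_{t-1}$, and set $f_t=f_{t-1}+g_t$. Let $z_t$ be the minimizer of $f_t$.

The sum of the $C^{2s}$ norms of the $g_t$ will be small. Hence all Hessians lie between $\frac12I$ and $2I$. On $f=\lim f_t$ the method generates the same points $x_t$, and the minimizer of $f$ is $x^*=\lim z_t$.

Conditions at points $x_j$ with $j\le0$ are void, and the distance to the empty set is infinite. We fix a smooth function $\chi$, supported in the unit ball and equal to 1 on the ball of radius $\frac12$.

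*Parameters.* Since $ns<\sigma^n$, we have $n(p-\sigma)<1$. Take $q>p$ so close to $p$ that $n(q-\sigma)<1$. The increasing function
$$\phi(b)=(\sigma b+1)/q-1$$
then satisfies $b-1<\phi(b)<n$ for $b\le n$. Define $b_0=0$ and $\phi(b_i)=b_{i-1}$. We also require

$$\sum_{i=1}^nq^{-i}(b_i-1)<0. \tag{8}$$

Summing $\sigma b_i=qb_{i-1}+q-1$ with weights $q^{-i}$ shows that (8) is equivalent to $(q-\sigma)(q^n-1)<(q-1)b_n$. Since $b_n\ge n(q-1)/\sigma$, it holds for $q$ near $p$ provided
$$n(p-1)^2>\sigma(s+\sigma-p).$$
For $n\ge3$, and for $n=2$ with $\sigma\ge5$, this follows from $n(\sigma-1)^2\ge\sigma s$. For $n=2$ with $\sigma=3$ or $4$, it follows from $p>3.35$ or $p>4.25$, respectively.

For a large constant $A$, put $a_t=Aq^t$ and
$$\rho_t=e^{-a_t},\qquad \tau_t=\rho_t\rho_{t-n}^{1-n},\qquad \theta_t=\frac{\rho_{t-n}^{\,n-1}}{\rho_{t-n-1}},\qquad \varepsilon_t=\frac{\tau_{t-1}^{\sigma}}{\rho_{t-1}\rho_{t-1-n}}.$$
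At step $t$, the notation $X\lesssim Y$ means $X\le a_t^CY$, and $X\ll Y$ means $X\le e^{-ca_t}Y$. The positive constants $C,c$, and those in $O(\cdot)$, depend only on $n,s,q$. Terms $o(1)$ tend to zero as $A\to\infty$, uniformly in $t\ge1$.

We have $a_t\ge\sigma a_{t-1}+sa_{t-1-n}$, $n(q-\sigma)<1$, $n-1\le q^{n-2}$ and $q^2-2>2s-1$. On taking logarithms, these give

$$\tau_t\le\rho_t\rho_{t-n}^{-n}\le\tau_{t-1}^\sigma,\qquad \tau_t\ll\rho_{t-1}^2,\qquad \rho_t\rho_{t-n}^{-n}\ll\rho_{t-2}^{2s-1}\le\rho_{t-1}, \tag{9}$$

$$(\rho_{t-1}\rho_{t-1-n})^\sigma\ge\frac{\rho_t}{\rho_{t-1-n}}=\theta_t\tau_t,\qquad \tau_t^{\sigma-1}\le\tau_{t-1}^{\sigma-1}\le\varepsilon_t,\qquad \rho_{t-2}\le\theta_t\le1. \tag{10}$$

We need one more comparison. For $t=k+i$ with $0\le i<n$,

$$\varepsilon_t\ll(\rho_{k-1}\rho_{k-2})^{i+1}\,\theta_k\cdots\theta_t. \tag{11}$$

The negative logarithm of the right side is at most $a_{t-1}+a_{t-2}-\log\theta_t$. This is an equality for $i=0$, and it follows inductively from $q>3$ and $\theta_t\ge\rho_{t-2}$. The number $-\log\varepsilon_t$ exceeds this bound by
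$$a_{t-1}\big[\sigma-2-q^{-1}-(n-1)(\sigma+q)q^{-n}\big]\ \ge\ a_{t-1}(1-3/q),$$
which proves (11).

*The quantities to be controlled.* *Window $k$* is the set of steps $k,\dots,k+n-1$. For $t$ in this window put
$$d_{k,t}=\min\big\{\rho_{k-1},\ \operatorname{dist}(z_t,\operatorname{aff}\{x_k,\dots,x_t\})\big\},\qquad R_k=d_{k-n,k-n}.$$
Let $\mathcal Q_{k,t}$ be the space of polynomials of degree at most two that vanish at $x_{k-n+1},\dots,x_t$. Give it the norm $\|h\|_k=R_k^{-2}\max_{|x-z_k|\le R_k}|h(x)|$, and put
$$P_{k,t}=\min\big\{\tau_t,\ \max\{|h(z_t)|:h\in\mathcal Q_{k,t},\ \|h\|_k\le1\}\big\}.$$
Define exponents $\alpha_{k,t}$ and $\beta_{k,t}\le n$ by
$$d_{k,t}=\rho_t\rho_{t-n}^{-\alpha_{k,t}},\qquad P_{k,t}=\rho_t\rho_{t-n}^{1-\beta_{k,t}}.$$
With $t$ ranging over window $k$, let
$$\Delta_k=\prod_td_{k,t},\qquad W_k=\prod_tP_{k,t},\qquad S_k=\sum_ta_t.$$
Put $\lambda=q^n/(q^n+1)$. We maintain three properties at each step $t$.

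**(A)** We have $\|g_t\|_{C^{2s}}=O(1/a_t)$, $|z_t-z_{t-1}|\le\tau_{t-1}^\sigma$, and $\nabla^2f_t(z_t)-\nabla^2f_{t-1}(z_{t-1})=O(\varepsilon_t)$.

**(B)** For every window $k$ containing $t$ and every window $k'$ containing $t-1$,
$$\alpha_{k,t},\ \beta_{k,t}\ \ge\ \max\{0,\ \phi(\beta_{k',t-1})-o(1)\}.$$

**(C)** For the window $k$ ending at $t$, we have $W_k\ge e^{-S_k}$ and $\Delta_k\ge e^{-\lambda S_k}$.

The first inequality in (C) is equivalent to $\sum_t(\beta_{k,t}-1)q^t\ge0$. The second is implied by $\sum_t(\alpha_{k,t}-1)q^t\ge0$. For $t\le0$ we have $\alpha_{k,t}\ge n$ and, using a constant polynomial, $\beta_{k,t}=n$. So the properties hold initially.

Assume them before step $t\ge1$, and write $z=z_{t-1}$. After step $j$ the minimizer moves in total by at most $2\tau_j^\sigma\ll\rho_j$. Together with (B), this has the following consequences.

- We have $|x_j-z|\ge\rho_j/2$ for $1\le j<t$.
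- We have $\rho_{k-n}\le R_k\le\rho_{k-n-1}$, and $|x_j-z|\ge R_k/2$ for $1\le j\le k-n$.
- For $j<t$ there is an affine $N_j$ vanishing at $x_{j-n+1},\dots,x_j$, with $|\nabla N_j|\le1$ and $N_j(z_j)=\rho_j$.

*Perturbations.* A *perturbation of strength $\mu$ and direction $w$*, where $\mu\le\tau_{t-1}^\sigma$ and $|w|=O(1)$, is a smooth function $g$ with the following properties. It vanishes to order $s$ at $x_1,\dots,x_{t-1}$, its $C^{2s}$ norm is $O(1)$, and
$$\nabla g=\mu(w+O(\varepsilon_t)),\qquad\nabla^2g=O(\varepsilon_t)\qquad\text{for }|x-z|\le\tau_{t-1}^\sigma.$$
We use two kinds.

For the first kind, let window $k$ contain $t-1$. Let $P=P_{k,t-1}$, and let $h\in\mathcal Q_{k,t-1}$ have norm $O(1)$. Choose $h_*\in\mathcal Q_{k,t-1}$ of norm at most 1 with $h_*(z)=P$. Put
$$G=\begin{cases}\dfrac{P^\sigma h^s}{s\,h(z)^\sigma}&\text{if }|h(z)|\ge P,\\[2mm] h_*^\sigma h-\dfrac{\sigma h(z)}{sP}\,h_*^s&\text{otherwise,}\end{cases}\qquad g=G\cdot\chi\!\left(\frac{4(x-z)}{R_k}\right).$$
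The factor $G$ vanishes to order $s$ at $x_{k-n+1},\dots,x_{t-1}$, and the older points lie outside the support. The $C^{2s}$ norm of $g$ is $O(1)$, because $g$ is $R_k^{2s}$ times a function of $(x-z)/R_k$ with bounded derivatives.

In both cases $\nabla g(z)=P^\sigma\nabla h(z)$, and $\nabla^2g=O(P^{\sigma-1})$ within distance $P$ of $z$. By (B), $\tau_{t-1}^\sigma\le\varepsilon_tP$. In view of (10), $g$ is a perturbation of strength $P^\sigma$ and direction $\nabla h(z)$.

For the second kind, call $x_j$ *near* if $j\ge1$ and $|x_j-z_{j-1}|\le\rho_{j-1}/a_j$, and *far* otherwise. If $x_{t-1}$ is far, no earlier evaluation point is closer to $z$ than $r=\rho_{t-2}/(2a_{t-1})$. For any unit vector $w$, the function
$$g=\rho_t\rho_{t-n}^{-n}\,w^T(x-z)\,\chi(2(x-z)/r)$$
is then, by (9), a perturbation of strength $\rho_t\rho_{t-n}^{-n}$ and direction $w$.

A *test* consists of a perturbation and a polynomial $E$ of degree at most two. Put $K=|\nabla E(z)|+|\nabla^2E|$, and call $J=w^T\nabla^2f_{t-1}(z)^{-1}\nabla E(z)$ the *slope* of the test.

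Given $N\le3n+1$ tests, add their perturbations to $f_{t-1}$ with coefficients $\xi\in[0,1/a_t]^N$. Let $z(\xi)$ be the new minimizer. Strong convexity gives (A) for every $\xi$. Implicit differentiation gives, for the $j$-th test and throughout the cube,
$$\frac{\partial E(z(\xi))}{\partial\xi_j}=-\mu\,\big(J+O(\varepsilon_tK)\big).$$
If $\varepsilon_tK\ll|J|$, this derivative has constant sign and magnitude at least $\mu|J|/2$. The set where $|E(z(\xi))|<\mu|J|/(8Na_t)$ then occupies at most a fraction $1/(2N)$ of the cube. Choosing $\xi$ outside all these sets, we obtain

**Lemma 2.** Given at most $3n+1$ tests, $g_t$ can be chosen so that (A) holds and $|E(z_t)|\gtrsim\mu|J|$ for every test with $\varepsilon_tK\ll|J|$. □

At each step we apply this lemma once, to all the tests described below. There are at most $n+1$ tests for (B) and at most $2n$ for (C).

*A single step.* Let $\ell$ be an affine function with unit gradient that vanishes at $x_{t-n+1},\dots,x_t$. Suppose that, for some $b\le n$,

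$$|\ell(z_t)|\gtrsim\rho_t\rho_{t-n}^{-b}. \tag{12}$$

Then $\alpha_{k,t},\beta_{k,t}\ge b-o(1)$ for all windows $k$ containing $t$. For $\alpha$ this is immediate from (9). For $\beta$, scale $\ell$ down if necessary so that $|\ell(z_t)|\le\rho_{t-1}$, and use $\ell N_{t-n}\in\mathcal Q_{k,t}$, whose norm is $O(1)$.

If $|\ell(z)|>\rho_{t-1}$, then (12) holds with $b=n$, by (A).

Otherwise, for each window $k'$ containing $t-1$, test $E=\ell$ with the perturbation obtained from $h=\ell N_{t-n}\in\mathcal Q_{k',t-1}$. Its direction is $\rho_{t-n}(\nabla\ell+o(1))$, and $\varepsilon_t\ll\rho_{t-n}$. Lemma 2 gives $|\ell(z_t)|\gtrsim P_{k',t-1}^\sigma\rho_{t-n}$. By (10), this is (12) with $b=\phi(\beta_{k',t-1})$.

If $x_{t-1}$ is far, also test $\ell$ with the perturbation of the second kind in the direction $\nabla\ell$. This gives (12) with $b=n$.

It remains to show that the exponents are nonnegative. Consider the completed window $k'=t-n$. If $\phi(\beta_{k',t-1})\le c$, then (B), read backward, gives $\beta_{k',t-i}\le b_i+O(c)+o(1)$ for $1\le i\le n$. For a sufficiently small fixed $c>0$, this contradicts (C) and (8). Hence $\phi(\beta_{k',t-1})>c$, and we have

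**Lemma 3.** Property (B) holds at step $t$. If $x_{t-1}$ is far, then $\alpha_{k,t},\beta_{k,t}\ge n-o(1)$ for every window $k$ containing $t$. □

*Windows containing a large exponent.* Suppose that $\beta_{k,t}\ge n-o(1)$ at some step $t$ of window $k$. By (B), both exponents exceed 1 at the later steps of the window, since the $i$-th iterate of $\phi$ at $n$ exceeds $n-i$. At the earlier steps they are nonnegative, and $\sum_{j<t}q^j<q^t/2$. The first inequality of (C) follows. If also $\alpha_{k,t}\ge n-o(1)$, the second follows in the same way.

Now take an affine function that vanishes at $x_k,\dots,x_t$, has gradient of length at most 1, and equals $d_{k,t}$ at $z_t$. Multiplying it by $N_{k-1}$ shows that
$$P_{k,t}\gtrsim\min\{\tau_t,\ \rho_{k-1}d_{k,t}\}.$$
Since $\rho_{k-1}\le\rho_{t-n}$, both exponents are therefore at least $n-o(1)$ whenever

$$\rho_{k-1}d_{k,t}\gtrsim\tau_t. \tag{13}$$

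If $x_k$ is far, (13) holds at $t=k$ by (9). If $x_{k-1}$ is far, Lemma 3 applies at $t=k$. Thus (C) remains to be proved only when $x_{k-1}$ and $x_k$ are both near.

*The determinant.* Let $x_k$ be near. For $j=k-n,\dots,k-1$, in that order, choose affine functions $L_j$ with orthonormal gradients such that $L_j$ vanishes at $x_{j+1},\dots,x_k$. This is possible because each gradient is subject to $n-1$ linear conditions.

Let $M_j$ be affine and vanish at $x_{k-n},\dots,x_j$, with $|\nabla M_j|\le1$ and $M_j(z_j)=d_{k-n,j}$. We have $\rho_{k-1}\le d_{k-n,j}\le2R_k$. Since $x_k$ is near, for $t\ge k-1$,
$$\nabla(L_jM_j)(z_t)=d_{k-n,j}\,(\nabla L_j+o(1)).$$

Let $H(k)$ be the span of these $n$ products, and declare them an orthonormal basis. Its unit vectors belong to $\mathcal Q_{k,k}$ and have $\|\cdot\|_k=O(1)$. The gradient map $h\mapsto\nabla h(z_t)$ has absolute determinant comparable to $\Delta_{k-n}$, and its singular values are at least $\rho_{k-1}/2$.

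Suppose now that $x_{k-1}$ and $x_k$ are near. Put $H=H(k-1)$. We carry out the following argument for each of two spaces $H'$:

1. $H'=H(k)$.
2. $H'=\{\rho_{k-1}w^T(x-x_k):w\in R^n\}$, with norm $|w|$.

Starting from $H_0=H$ and $H'_0=H'$, choose nested subspaces $H_i$ and $H'_i$ of dimension $n-i$ as the points become known. The members of $H_i$ are to vanish at $x_k,\dots,x_{k+i-1}$. Those of $H'_i$ are to vanish at $x_{k+1},\dots,x_{k+i}$. At step $t=k+i$, the spaces $H_i$, $H_{i+1}$ and $H'_i$ are known before $g_t$ is chosen.

Define the bilinear form
$$B_t(h,h')=\nabla h(z_t)^T\,\nabla^2f_t(z_t)^{-1}\,\nabla h'(z_t).$$
For $t=k+i$ with $0\le i<n$, let $D_i$ be the absolute determinant of $B_{t-1}$ on $H_i\times H'_i$, in orthonormal bases. Then $D_0$ is comparable to $\Delta_{k-1-n}\Delta_{k-n}$ in case 1, and to $\Delta_{k-1-n}\rho_{k-1}^n$ in case 2. Put
$$V_i=D_0(\rho_{k-1}\rho_{k-2})^{-i-1},\qquad\Gamma_i=D_0\,\theta_k\cdots\theta_t .$$
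By (11),

$$\varepsilon_tV_i\ll\Gamma_i. \tag{14}$$

Take $n-i-1$ vectors of norm at most 1 from each of $H$ and $H'$. The bounds on the singular values show that the determinants of $B_{t-1}$ and $B_t$ on these vectors are $O(V_i)$.

These two determinants differ by $O(\varepsilon_tV_i)$. Indeed, by (A) the inverse Hessian changes by $O(\varepsilon_t)$. Each gradient map is multiplied on the left by $I+O(\tau_{t-1}^\sigma/\rho_{k-1})=I+O(\varepsilon_t)$.

We now specify the test at step $t=k+i$. Let $h_1,\dots,h_{n-i-1}$ be an orthonormal basis of $H_{i+1}$, and complete it by $h$ to an orthonormal basis of $H_i$. Let $(h'_b)$ be an orthonormal basis of $H'_i$. Define $E(x)$ as the determinant whose first row is $(h'_b(x))_b$ and whose other rows are $(B_{t-1}(h_j,h'_b))_b$.

Then $E\in H'_i$ has norm $O(V_i)$, and $|B_{t-1}(h,E)|=D_i$. Test $E$ with the perturbation obtained from $h\in\mathcal Q_{k-1,t-1}$. This test has $K=O(V_i)$ and slope $\pm D_i$. By (B) and (10), its strength is
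$$\mu_i=P_{k-1,t-1}^\sigma\ge\theta_t\tau_t.$$

Once window $k$ is complete, let $\nu_i$ be the norm of the functional $h'\mapsto h'(z_{k+i})$ on $H'_i$. Suppose that $\nu_i\ge\tau_{k+i}$ for some $i$. In case 1 this gives $\beta_{k,k+i}\ge n-o(1)$, and hence the first inequality of (C). In case 2 it gives (13), and hence the second.

We may therefore assume, in the case under consideration, that $\nu_i<\tau_{k+i}$ for every $i$. We prove by induction that the $\nu_i$ are positive and that

$$D_i\gtrsim U_i:=D_0\prod_{j<i}\frac{\mu_j}{\nu_j},\qquad 0\le i\le n, \tag{15}$$

where $D_n=1$ is the empty determinant.

Suppose (15) holds for some $i<n$, and let $t=k+i$. Since $U_i\ge\Gamma_i$, (14) shows that Lemma 2 applies to the test. Thus $|E(z_t)|\gtrsim\mu_iD_i$, and in particular $\nu_i>0$.

Let $Z\subset H'_i$ be the kernel of evaluation at $z_t$. Then $|E(z_t)|$ equals $\nu_i$ times the absolute determinant of $B_{t-1}$ on $H_{i+1}\times Z$. That determinant is therefore $\gtrsim U_{i+1}$. If $i=n-1$, this is (15) for $n$.

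If $i<n-1$, two replacements turn this determinant into $D_{i+1}$. First replace $B_{t-1}$ by $B_t$. The change is $O(\varepsilon_tV_i)\ll\Gamma_i\le U_{i+1}$.

Next replace $Z$ by $H'_{i+1}$. Evaluation at $z_t$ has norm at most $\nu_{i+1}+O(\tau_t^\sigma)=O(\tau_t^\sigma)$ on $H'_{i+1}$. The angle between these two hyperplanes of $H'_i$ is therefore $O(\tau_t^\sigma/\nu_i)$. By (10) and (14), the change is at most a constant times
$$\frac{V_i\tau_t^\sigma}{\nu_i}\le\frac{\varepsilon_tV_i\tau_t}{\nu_i}\ll\frac{\Gamma_i\tau_t}{\nu_i}\le U_{i+1}.$$
This proves (15).

For $i=n$, (15) reads $\prod_i\nu_i\gtrsim D_0W_{k-1}^\sigma$. In case 1 we have $P_{k,k+i}\gtrsim\nu_i$. In case 2 we have $d_{k,k+i}\ge\nu_i/\rho_{k-1}$. The two cases give, respectively, the difference relations

$$W_k\gtrsim W_{k-1}^\sigma\,\Delta_{k-1-n}\,\Delta_{k-n},\qquad \Delta_k\gtrsim W_{k-1}^\sigma\,\Delta_{k-1-n}. \tag{16}$$

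Equation (1) enters here. The inequality $q^{n+1}>\sigma q^n+s$ is equivalent to
$$\sigma S_{k-1}+\lambda S_{k-1-n}<\lambda S_k.$$
The gap is a fixed multiple of $a_k$, so for large $A$ it absorbs the factors hidden in (16). Moreover $\lambda S_k+\lambda S_{k-n}=S_k$. Inserting (C) for the earlier windows into (16), we obtain

**Lemma 4.** Property (C) holds for every window. □

The induction is complete. By (A), the $C^{2s}$ norm of $f-\frac12|x|^2$ is $O(1/A)$. By (A) and (B), $|x_t-x^*|\ge\rho_t/2$. The conclusion for $q$ near $p$ implies it for all larger $q$. We have proved

**Theorem 2.** Let $n\ge2$, $s\ge4$, $q>p$ and $\gamma>0$. There is a constant $A$ with the following property. For every deterministic method that uses derivatives of orders $0,\dots,s-1$, there is a strongly convex $f\in C^{2s}(R^n)$ with $\|f-\frac12|x|^2\|_{C^{2s}}\le\gamma$ for which
$$|x_t-x^*|\ge\tfrac12\exp(-Aq^t)\qquad\text{for all }t\ge1.$$

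For small $\gamma$, Theorem 1 applies uniformly to this class, with $\bar x=0$. (If $\nabla f(0)=0$, the method stops.) Hence:

**Corollary.** Let $n\ge2$ and $s\ge4$. On every sufficiently small $C^{2s}$ neighborhood of $\frac12|x|^2$, the largest R-rate that a deterministic method can guarantee is exactly $p$. The least worst-case number of evaluations needed to reach a point within $\epsilon$ of $x^*$ is
$$(1+o(1))\,\frac{\log\log(1/\epsilon)}{\log p},\qquad\epsilon\to0.$$

*Smoother functions.* The shrinking cutoffs above are controlled only in $C^{2s}$. A simpler construction gives a weaker bound in $C^\infty$.

Let $\bar p$ be the positive root of $t^n=\sigma t^{n-1}+2$. Take $q>\bar p$, and again put $\rho_t=\exp(-Aq^t)$. Let $\ell_t$ be affine and vanish at $x_{t-n+1},\dots,x_t$, with $|\ell_t(0)|+|\nabla\ell_t|=1$. Put $h_t=1$ for $t\le0$ and $h_t=\ell_th_{t-n}$ for $t\ge1$. Then $h_t$ vanishes at $x_1,\dots,x_t$.

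We maintain $|\ell_t(z_t)|\ge2\rho_t$ and $|z_t-z_{t-1}|=O(\rho_t)$. At step $t$, these give $|\ell_j|\ge\rho_j$ for all $j<t$ within distance $O(\rho_t)$ of $z=z_{t-1}$. If $|\ell_t(z)|\ge2\rho_t$, take $g_t=0$. Otherwise take
$$g_t=10\rho_t\,\chi\,\ell_t\,F/F(z),\qquad F=h_{t-1}^\sigma h_{t-n}.$$
This vanishes to order $s$ at the earlier points, since $\ell_tF=h_{t-1}^\sigma h_t$. Furthermore,
$$|F(z)|\ge\rho_t^\kappa,\qquad\kappa=\frac{\sigma/q+q^{-n}}{1-q^{-n}}<1.$$
There are at most $st$ affine factors, each bounded by 1 on the unit ball. For each $r$, the $C^r$ norm of $g_t$ is therefore at most $C_rt^r\rho_t^{1-\kappa}$. These bounds have a finite sum, which tends to zero as $A\to\infty$.

Within distance $O(\rho_t)$ of $z$ we have $|\nabla F/F|\le st/\rho_{t-1}$. Hence $\nabla g_t=10\rho_t(\nabla\ell_t+o(1))$ there. Also $|\nabla\ell_t|=1-o(1)$, since $z$ and $\ell_t(z)$ are small. The Hessian bounds now show that the minimizer moves by $O(\rho_t)$ and that the value of $\ell_t$ there changes by more than $4\rho_t$. Thus $|\ell_t(z_t)|\ge2\rho_t$, and in the limit $|\ell_t(x^*)|\ge\rho_t$. This gives

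**Theorem 3.** Let $n\ge2$, $s\ge4$ and $q>\bar p$. For every deterministic method there is a strongly convex $f\in C^\infty(R^n)$, as close as desired to $\frac12|x|^2$ in any prescribed $C^r$ norm, on which the R-rate of the method is at most $q$.

**Remark.** We have $\bar p>p$, and so
$$\bar p-\sigma=2\bar p^{\,1-n}<2sp^{-n}=2(p-\sigma)<1.$$
Further smoothness therefore cannot double the gain over $s-1$. In particular $\bar p<s$. For $n\ge2$ and $s\ge4$, no rule for choosing the interpolating function can guarantee the two-point rate $s$ of [2] throughout a neighborhood of $\frac12|x|^2$, even among infinitely differentiable functions.

## Summary and Conclusion

For $n\ge2$ and $s\ge4$, the optimal deterministic rate for $C^{2s}$ functions with a nonsingular Hessian at the solution is the positive root of
$$t^{n+1}=(s-1)t^n+s.$$
Interpolation at $n+1$ points attains it. Neither a longer memory nor a different placement of the points improves it.

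For $s=4$, the rate is about $3.355$ in two variables and $3.130$ in three, compared with 3 for the Taylor model. For fixed $s$, the gain $p-(s-1)$ is asymptotic to $s(s-1)^{-n}$ as $n\to\infty$. Setting $n=1$ in the equation returns the classical two-point rate $s$.

The one-dimensional theory is due to Traub [13] and Tamir [12], among others. The scheme (2), and the principle that the rate should not depend on the interpolating function, are taken from Barzilai [2]. Theorem 1 establishes that principle in $n$ dimensions for bounded interpolants with the displacement (3). Controlling the position of the points is a familiar device for secant methods [7,8,10]. Perturbing a function without changing the data already returned follows Brent, Winograd and Wolfe [3], who proved optimality in one variable. The ingredients added here are Lemma 1 and the determinant argument leading to (16).

Our results are local, assume exact arithmetic, and count only evaluations. The proof of Theorem 2 uses $s\ge4$, notably in (9) and (11), and we make no claim for smaller $s$. For $C^\infty$ functions, we have shown only that the optimal rate lies between $p$ and $\bar p$.

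## REFERENCES

[1] Ahmadi, A.A., Chaudhry, A., and Zhang, J., "Higher-Order Newton Methods with Polynomial Work per Iteration," arXiv:2311.06374.

[2] Barzilai, J., "Unconstrained Minimization by Interpolation: Rates of Convergence," Research Report CCS 389, Center for Cybernetic Studies, The University of Texas at Austin, 1980.

[3] Brent, R., Winograd, S., and Wolfe, P., "Optimal Iterative Processes for Root-Finding," Numer. Math. 20(1973) 327-341.

[4] Cartis, C., Jerad, S., and Welzel, K., "On Global Rates for Regularization Methods Based on Secant Derivative Approximations," arXiv:2509.07580.

[5] Cassel, S., "Self-Accelerating Root Search and Optimisation Methods Based on Rational Interpolation," arXiv:2008.04338.

[6] Doikov, N., and Nesterov, Yu., "Local Convergence of Tensor Methods," Mathematical Programming 193(2022) 315-336.

[7] Gragg, W.B., and Stewart, G.W., "A Stable Variant of the Secant Method for Solving Nonlinear Equations," SIAM J. Numer. Anal. 13(1976).

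[8] Jankowska, J., "Theory of Multivariate Secant Methods," SIAM J. Numer. Anal. 16(1979) 547-562.

[9] Kornowski, G., and Shamir, O., "High-Order Oracle Complexity of Smooth and Strongly Convex Optimization," arXiv:2010.06642.

[10] Ortega, J.M., and Rheinboldt, W.C., Iterative Solution of Nonlinear Equations in Several Variables, Academic Press, New York, 1970.

[11] Schnabel, R.B., and Chow, T.-T., "Tensor Methods for Unconstrained Optimization Using Second Derivatives," SIAM J. Optim. 1(1991) 293-315.

[12] Tamir, A., "Rates of Convergence of a One-Dimensional Search Based on Interpolating Polynomials," J. Opt. Theory Appl. 27(1979) 187-203.

[13] Traub, J.F., Iterative Methods for the Solution of Equations, Prentice-Hall, Englewood Cliffs, N.J., 1964.

[14] Welzel, K., and Hauser, R.A., "Approximating Higher-Order Derivative Tensors Using Secant Updates," arXiv:2301.11678.

[15] Woźniakowski, H., "Maximal Stationary Iterative Methods for the Solution of Operator Equations," SIAM J. Numer. Anal. 11(1974) 934-949.
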